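# The Rank of Topological Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abelson showed that a uniform machine with a fixed number of linear threshold elements recognizes no non-trivial topological invariant. We determine how many elements are needed. On a large square retina $R$, every non-trivial topological invariant requires at least $c|R|$ elements, where $c>0$ is an absolute constant. This is optimal up to the constant, and nothing is assumed about uniformity, sensitivity or the size of the weights. The bound persists when the elements are perceptrons of order 3, and fails at order 4. For an invariant which is not a function of the Euler characteristic, it persists at every fixed order. The main tool is that the order of magnitude of a polynomial on the Boolean cube has entropy bounded in terms of the degree alone.

## 1. Introduction

Two classical theorems limit the recognition of topological properties by threshold devices. Minsky and Papert [2, §5.9] consider one threshold decision applied to predicates which each examine at most $k$ points. They prove that, for bounded $k$, the only topological invariants so computable are functions of the Euler characteristic. Abelson [1] considers an arbitrary Boolean function of $r$ linear threshold decisions, and reaches the same conclusion when the *rank* $r$ is bounded.

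Abelson then excludes the functions of the Euler characteristic as well [1, Theorem 8.1]. For this he assumes that one system of weights serves for all retinas, and that the non-zero weights are bounded away from zero. If the weights are also bounded above, his saturation method gives a rate of growth $\log\log|R|$ for the rank [1, Corollary 10.5].

This paper removes these hypotheses and finds the true rate, which is $|R|$. It also joins the two settings, by allowing an arbitrary Boolean function of $r$ perceptrons of order $k$. For example,

$$\lceil X\text{ is connected}\rceil$$

needs rank proportional to $|R|$ at every fixed order. The predicate

$$\lceil X\text{ has more components than holes}\rceil$$

needs rank proportional to $|R|$ at order 3, although it has rank 1 at order 4. (The brackets denote 1 if the condition holds and 0 otherwise.)

Three later lines of work bear on the question. First, Abelson's bound for parity has been greatly improved through the problem of slicing the edges of the $N$-cube. Xie [3] obtained $N^{1-o(1)}$, and Wang and Zhang obtained $\Omega(N/\log N)$ ([4], as reported in [5]). We neither use nor improve these bounds. Second, Gröger and Turán [6] and Roychowdhury, Orlitsky and Siu [7] proved that the inner product needs linearly many linear threshold elements. Their two-party arguments depend on the order being 1.

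The third line, which is closest to ours, treats higher orders by multiparty communication. Nisan's method [8], with Viola's protocol [9], shows that the generalized inner product needs $\Omega_k(N/\log N)$ elements of order $k$. The logarithm is the cost of simulating one element, and this cost cannot be reduced [9]. We avoid the simulation and lose no logarithm. We know of no earlier linear bound of this kind at orders $k\ge2$ with unrestricted weights. The bounds of [6–9] also cover elements which see both the input and the outputs of other elements. Ours concern Abelson's model, where each element sees only the retina.

Section 2 gives the definitions and states the Main Theorem. Section 3 proves the Magnitude Theorem, which takes the place of saturation. Section 4 uses it to replace a machine by a combination of exponentials, and Section 5 deduces two linear lower bounds for predicates on arrays. Sections 6 and 7 draw these arrays on the retina, first for functions of the Euler characteristic and then for all other invariants. Section 8 treats figures in context.

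## 2. Threshold Machines of Order k

A *figure* is a finite subset of $\mathbb Z^2$. The retina is $R_n=\{1,\dots,n\}^2$, and a figure on it is identified with its vector of zeros and ones. A perceptron of order $k$ is a predicate $\lceil q(X)>0\rceil$, where $q$ is a real polynomial of degree at most $k$. Logarithms are to base 2.

**Definition 2.1.** A *machine of order $k$ and rank $r$* is a predicate

$$M(X)=\Delta\big(\lceil q_1(X)>0\rceil,\dots,\lceil q_r(X)>0\rceil\big),$$

where the $q_j$ have degree at most $k$ and $\Delta$ is any Boolean function. We write $\operatorname{rank}_k(\psi,n)$ for the least rank of such a machine computing $\psi$ on $R_n$.

Abelson's machines are those of order 1. Using one element for each point shows that $\operatorname{rank}_k(\psi,n)\le n^2$. By subtracting a small positive constant from each $q_j$, we may always assume that no $q_j$ vanishes at any input.

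Suppose each point of the retina is set equal to a constant, a Boolean variable, or the negation of a variable. Then $M$ becomes a machine in these variables, of no greater order or rank. This is the collapsing principle of [1] and [2], and we use it without further comment.

As in [2], points which touch only diagonally are not adjacent. Associate to $X$ the complex with a vertex for each point, a unit segment for each adjacent pair, and a unit square for each $2\times2$ block of $X$. The *body* of $X$ is the closed $\frac14$-neighborhood of this complex in the maximum norm. Two figures are *equivalent* if a homeomorphism of the plane carries one body to the other. The Euler characteristic, the number of components minus the number of holes, is

$$E(X)=\#\text{points}-\#\text{adjacent pairs}+\#(2\times2\text{ blocks}).\tag{1}$$

**Definition 2.2.** A *topological invariant* is a predicate which agrees on equivalent figures. It is *non-trivial* if it is not constant on the non-empty figures. It is an *Euler predicate* if, on the non-empty figures, it is a function of $E$.

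**2.3 Main Theorem.** *There is an absolute constant $C$ with the following property. For every non-trivial topological invariant $\psi$ there is an $n_0$ such that, for all $n\ge n_0$,*

$$2^{-Ck}\,n^2\le\operatorname{rank}_k(\psi,n)\le n^2$$

*in each of these cases:*

*(a) $1\le k\le3$;*

*(b) $k\ge1$ is arbitrary and $\psi$ is not an Euler predicate.*

By (1), the predicate $\lceil E(X)>0\rceil$ is a single perceptron of order 4. So the range of $k$ in (a) cannot be enlarged.

## 3. Orders of Magnitude

The *magnitude* of a non-zero real number $u$ is $\lfloor\log|u|\rfloor$. A polynomial in many Boolean variables may take many magnitudes. We show that nearly all the probability falls on a few of them.

**3.1 Magnitude Theorem.** *Let $q$ be a real polynomial of degree at most $K$, where $K\ge1$, with no zeros on $\{0,1\}^\nu$. For uniform $x$, the sign and magnitude of $q(x)$ have joint entropy at most*

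$$h(K)=C_1K\log(2K),$$

*where $C_1$ is an absolute constant.*

We begin with a bound which depends on the number of variables. It is a form of Goemans' lemma on geometric sequences of subset sums (see [10]).

**Lemma 3.2.** *A polynomial $q$ of degree at most $K$ takes at most $8(D+1)^{2K}$ magnitudes on $\{0,1\}^D$.*

*Proof.* There are $\Lambda\le(D+1)^K$ multilinear monomials of degree at most $K$. The value $q(y)$ is a linear function of the vector $v(y)\in\{0,1\}^\Lambda$ of their values.

If $q$ takes $\mu$ magnitudes, choose $t\ge\mu/2$ points whose magnitudes are distinct and have the same parity. In increasing order, each of the corresponding values $|q(y)|$ is more than twice the preceding one. So the $2^t$ subset sums of the values $q(y)$ are distinct, and therefore so are the subset sums of the vectors $v(y)$. Hence $2^t\le(t+1)^\Lambda$. Since $\log(t+1)\le2\sqrt t$, we get $t\le4\Lambda^2$. ∎

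To remove the dependence on dimension, we merge the variables at random into a few classes, as Peres does in his noise sensitivity theorem [11].

We also need Bonami's hypercontractive inequality [12, Chapter 9] in the following form. If $S\subset\{0,1\}^\nu$ has measure $p$, then its Fourier coefficients satisfy $\sum_T2^{-|T|}\widehat{1_S}(T)^2\le p^{4/3}$. Let $x$ be uniform, and obtain $x'$ by flipping each bit independently with probability $\delta\in[\frac14,\frac34]$. It follows that

$$\Pr(x\in S,\ x'\in S)=\sum_T(1-2\delta)^{|T|}\widehat{1_S}(T)^2\le p^{4/3}.\tag{2}$$

*Proof of Theorem 3.1.* Let $p_s$ be the probability that $q(x)$ has magnitude $s$. Fix an integer $D\ge1$. Call $s$ *rare* if $p_s\le2^{-D}$, and let $\alpha_D$ be the total probability of the rare magnitudes.

Choose, uniformly and independently, a point $z\in\{0,1\}^\nu$, a map $\beta:\{1,\dots,\nu\}\to\{1,\dots,D\}$, and two points $y,y'\in\{0,1\}^D$. Define $x(y)$ by

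$$x(y)_j=z_j\oplus y_{\beta(j)}.$$

Let $P$ be the probability that $q(x(y))$ and $q(x(y'))$ have the same magnitude and that this magnitude is rare. We estimate $P$ in two ways.

*Step 1.* Fix $z$ and $\beta$. Then $q(x(y))$ has degree at most $K$ in $y$. Let $a$ be the fraction of the points $y$ at which its magnitude is rare. By Lemma 3.2 and Cauchy–Schwarz, the conditional probability of our event is at least $a^2/(8(D+1)^{2K})$. The mean of $a$ over $z$ and $\beta$ is $\alpha_D$, since each $x(y)$ is uniform. Thus

$$P\ge\frac{\alpha_D^2}{8(D+1)^{2K}}.$$

*Step 2.* Fix instead $y$ and $y'$, and suppose they differ in $\delta D$ places. Then $x(y)$ is uniform, and $x(y')$ arises from it by independent flips of probability $\delta$. If $\delta\in[\frac14,\frac34]$, then (2) bounds the conditional probability by

$$\sum_{s\text{ rare}}p_s^{4/3}\le2^{-D/3}.$$

By Hoeffding's inequality, $\delta$ lies outside this interval with probability at most $2e^{-D/8}$. So $P\le3e^{-D/8}$.

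*Step 3.* The two estimates give

$$\alpha_D\le5(D+1)^Ke^{-D/16}.$$

The right side is at most $e^{-D/32}$ once $D$ exceeds a suitable absolute multiple of $K\log(2K)$. Now $\alpha_D$ is the probability that $\log(1/p_s)\ge D$, and so

$$\sum_sp_s\log\frac1{p_s}\le1+\sum_{D\ge1}\alpha_D=O(K\log(2K)).$$

The sign adds at most one bit. ∎

## 4. Smoothing

In this section and the next, an input $x$ is an array of bits with $N=mB$ rows and $d\ge2$ columns. The rows are divided into $m$ *groups* of $B$ rows, so that $x\in\Omega^m$ with $\Omega=\{0,1\}^{B\times d}$. A row is *full* if all its entries are 1, and $J(x)$ is the number of full rows. Unless stated otherwise, $x$ is uniform.

**Definition 4.1.** A *letter* consists of the $B$ bits common to one group and one column. A real function on arrays is *narrow* if it is a sum of terms which each depend on at most $d-1$ letters. A *narrow machine* is defined as in 2.1, with narrow functions $q_1,\dots,q_r$. The *label* of $x$ is the list of the signs and magnitudes of $q_1(x),\dots,q_r(x)$.

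Every machine of order $d-1$ is narrow. A *box* will mean a product $S_1\times\dots\times S_m$ of subsets of $\Omega$ whose sizes are powers of 2.

**Lemma 4.2.** *For a narrow machine of rank $r$, the label of a uniform point of a box has entropy at most $r\,h(d^2B)$.*

*Proof.* Identify each factor with a Boolean cube of dimension at most $dB$. A term of a narrow function then depends on at most $d^2B$ bits, so each $q_j$ is a polynomial of degree at most $d^2B$. Apply Theorem 3.1 to each $q_j$ and add the entropies. ∎

The next lemma is the estimate of Babai, Nisan and Szegedy [13], with a general angle in place of $\pi$.

**Lemma 4.3.** *For narrow $q$ and real $\theta$,*

$$\big|\mathbb E\,e^{i(\theta J+q)}\big|\le\exp\big(-(1-\cos\theta)N/4^d\big).$$

*Proof.* Take independent arrays $x^0,x^1$. For $\omega\in\{0,1\}^d$, let $x^\omega$ take its $c$-th column from $x^{\omega_c}$. Applying Cauchy–Schwarz once for each column gives

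$$\big|\mathbb E\,e^{i(\theta J+q)}\big|^{2^d}\le\mathbb E\exp\Big(i\sum_\omega(-1)^{|\omega|}(\theta J+q)(x^\omega)\Big).$$

Each term of $q$ ignores some column, and so cancels from the alternating sum. Row $l$ contributes $\theta\prod_c(x^0_{lc}-x^1_{lc})$. These products are independent. Each is non-zero with probability $2^{-d}$, and is then equally likely to be $1$ or $-1$. The right side therefore equals $(1-2^{-d}(1-\cos\theta))^N$, which gives the claim. ∎

**4.4 Smoothing Lemma.** *There is an absolute constant $A>1$ with the following property. Let $M$ be a narrow machine of rank $r$. Let $U$ be a set of arrays on which $M$ has the constant value $v$, and on which at most $L$ labels occur. Then there is a function $G:\Omega^m\to[0,1]$ such that $G=1$ on $U$, $G=0$ wherever $M\ne v$, and for every $\theta$,*

$$\big|\mathbb E\,[G\,e^{i\theta J}]\big|\le L\,A^r\exp\big(-(1-\cos\theta)N/4^d\big).\tag{3}$$

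*Proof.* Fix a smooth non-decreasing function $\tau$ equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$. Put $b(u)=\tau(u)-\tau(u/2)$. Then $b$ is non-negative and vanishes outside $(\frac12,2)$, and

$$\sum_{s\in\mathbb Z}b(2^{-s}u)=1\qquad(u>0).$$

If $u$ has magnitude $s$, only the terms $s$ and $s+1$ can be non-zero.

For any list $\lambda=(\varepsilon_j,s_j)_{j\le r}$ of signs and integers, put

$$G_\lambda(x)=\prod_{j=1}^r b\big(\varepsilon_j2^{-s_j}q_j(x)\big).$$

These functions are non-negative and sum to 1. Let $G$ be the sum of $G_\lambda$ over the set of lists obtained from a label occurring on $U$ by adding 0 or 1 to each magnitude. This set has at most $2^rL$ members. We have $0\le G\le1$, and $G=1$ on $U$. If $G(x)\ne0$, then the $q_j$ have the same signs at $x$ as at some point of $U$, so $M(x)=v$.

Write $b(u)=\int\hat b(\xi)e^{i\xi u}\,d\xi$ and put $A=2\int|\hat b|$, which is finite. Each $G_\lambda$ is an integral of functions $e^{iq}$ against a measure of total variation $(A/2)^r$. Here each $q$ is a linear combination of $q_1,\dots,q_r$, and so is narrow. Lemma 4.3 now gives (3). ∎

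A related notion of "phase weight" for functions of halfspaces appears in [14]. What matters here is that both Lemma 4.2 and Lemma 4.4 charge each element a number of bits which does not depend on $m$.

## 5. Detection; Counting

Call a group *odd* if it contains an odd number of full rows, and *even* otherwise. The first proof below compares a disjunction with a sum modulo 2. This device comes from the work of Rao and Yehudayoff on disjointness [15], which builds on that of Sherstov [16].

**5.1 Detection Theorem.** *Let $B=4^d$. A narrow machine computing $\lceil\text{some group is odd}\rceil$ has rank at least $2^{-C_2d}m$, where $C_2$ is an absolute constant.*

*Proof.* On a single group, the mean of $(-1)^{\#\text{full rows}}$ is $(1-2^{1-d})^B\ge0$. So we can choose a set $S$ of even patterns containing exactly half of $\Omega$. Then $S^m$ is a box of measure $2^{-m}$ on which $M=0$.

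Write $h=h(d^2B)$. By Lemma 4.2, some label occurs on at least a fraction $2^{-rh}$ of this box. Let $U$ be that part of the box, and take $G$ from Lemma 4.4 with $L=1$. Wherever $G\ne0$, every group is even, and so $e^{i\pi J}=1$. Hence

$$2^{-m-rh}\le\mathbb E\,G=\mathbb E\,[G\,e^{i\pi J}]\le A^re^{-2m}\le A^r2^{-2m}.$$

Thus $r\ge m/(h+\log A)$. Since $h=2^{O(d)}$, the theorem follows. ∎

**Corollary 5.2.** *For fixed $d\ge2$, a machine of order $d-1$ computing $\lceil\text{some row is full}\rceil$ on arrays with $N'$ rows and $d$ columns has rank $\Omega_d(N')$.*

*Proof.* Let $B=4^d$ and $m=\lfloor N'/2^{dB}\rfloor$. Given $x\in\Omega^m$, fill the $N'$ rows as follows. Assign one row to each pair consisting of a group of $x$ and an odd pattern $w\in\Omega$. Its $c$-th entry is 1 exactly when the $c$-th letter of that group equals the $c$-th column of $w$. Set the remaining rows to zero.

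Some row is full exactly when some group of $x$ is odd. Each entry depends on at most one letter, so polynomials of degree $d-1$ become narrow functions of $x$. Apply Theorem 5.1. ∎

An Euler predicate may be quite arbitrary away from one change of value. We therefore need a bound which uses only two consecutive values of $J$.

**5.3 Counting Theorem.** *For each $d\ge2$ there are a multiple $B$ of $2^d$ and a constant $c>0$ such that the following holds for all large $m$. Put $t=N/2^d$. If a narrow machine takes one value throughout $\{J=t\}$ and the other value throughout $\{J=t+1\}$, then its rank is at least $cm$.*

The proof uses a version of Bernstein's inequality.

**Lemma 5.4.** *There is an absolute $\eta\in(0,1]$ such that every finitely supported $F:\mathbb Z\to\mathbb R$, with $\hat F(\theta)=\sum_lF(l)e^{i\theta l}$, satisfies*

$$|F(l+1)-F(l)|\le\tfrac14\max|F|+2\max_{\eta\le|\theta|\le\pi}|\hat F(\theta)|\qquad\text{for all }l.$$

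*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ which is supported in $[-2,2]$ and equals 1 on $[-1,1]$. Put $\kappa(u)=\frac1{2\pi}\int\chi(\theta)e^{-i\theta u}d\theta$, and choose $\eta\le1$ with $\eta\int|\kappa'|\le\frac14$. Let

$$F_0(l)=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\theta/\eta)\hat F(\theta)e^{-i\theta l}\,d\theta=\sum_jF(j)\,\eta\,\kappa(\eta(l-j)).$$

The first expression and Fourier inversion give $|F-F_0|\le\max_{\eta\le|\theta|\le\pi}|\hat F(\theta)|$. The second gives $|F_0(l+1)-F_0(l)|\le\max|F|\cdot\eta\int|\kappa'|$. ∎

*Proof of Theorem 5.3.* Define $\gamma>0$ by $2^{-\gamma}=\exp(-(1-\cos\eta)/4^d)$. Choose a multiple $B$ of $2^d$ so large that

$$\log\big((B+1)(dB+1)\big)\le\gamma B/4,$$

and write $h=h(d^2B)$.

*Step 1.* Divide $\Omega$ into classes according to the number of full rows. Using binary expansion, divide each class into at most $dB+1$ parts whose sizes are powers of 2. The products of these parts divide $\Omega^m$ into at most $2^{\gamma N/4}$ boxes, and $J$ is constant on each.

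Let $x$ be uniform on $\{J=t\}$. Given the box containing it, $x$ is uniform on that box. So by Lemma 4.2 its label has entropy at most

$$H=\gamma N/4+rh.$$

By Markov's inequality, the labels of probability at least $2^{-2H}$ carry at least half of this distribution. Let $U$ consist of the points of $\{J=t\}$ with these labels. At most $2^{2H}$ labels occur on $U$.

*Step 2.* Take $G$ from Lemma 4.4. Returning to the uniform distribution on all arrays, put

$$F(l)=\mathbb E\big[G\cdot\lceil J=l\rceil\big],\qquad p=\Pr(J=t).$$

The variable $J$ is binomial with integer mean $t$, so $t$ is its mode. Hence $p\ge1/(N+1)$ and $0\le F\le p$. Also $F(t)\ge p/2$ and $F(t+1)=0$. Since $\hat F(\theta)=\mathbb E[Ge^{i\theta J}]$, Lemma 5.4 and (3) give

$$\frac1{4(N+1)}\le\frac p4\le2\cdot2^{2H}A^r2^{-\gamma N}.$$

Therefore $r(2h+\log A)\ge\gamma N/2-\log(8N+8)$, which proves the theorem. ∎

## 6. Euler Predicates

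A *ladder with $j$ holes* is a $3\times(2j+1)$ rectangle from whose middle row the even-numbered points have been removed. Its Euler characteristic is $1-j$. Ladders and sets of isolated points show that every integer is the Euler characteristic of a non-empty figure.

**Theorem 6.1.** *There is an absolute $c>0$ such that every non-trivial Euler predicate $\psi$ has $\operatorname{rank}_3(\psi,n)\ge cn^2$ for all large $n$.*

*Proof.* Write $\psi=f(E)$ on non-empty figures, and choose $e$ with $f(e)\ne f(e+1)$. Take $d=4$, with $B$ as in Theorem 5.3. We convert an array into a figure made of pieces, no two of which are adjacent.

For each row $(x_1,x_2,x_3,x_4)$, take a $2\times2$ block whose points, in cyclic order, are present according to $x_1,\dots,x_4$. By (1) its Euler characteristic is

$$\sum_jx_j-\sum_jx_jx_{j+1}+x_1x_2x_3x_4,$$

with indices modulo 4. For each $j$, take also two adjacent points, present according to $x_j$ and $1-x_{j+1}$. This piece has Euler characteristic $1-x_{j+1}+x_jx_{j+1}$. The five pieces together contribute

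$$4+x_1x_2x_3x_4.$$

Now add $4N+t$ ladders with two holes each, and one fixed figure of Euler characteristic $e$. The resulting figure $X(x)$ is non-empty, and

$$E(X(x))=e+J(x)-t.$$

So a machine of order 3 for $\psi$ yields a machine to which Theorem 5.3 applies.

For large $n$ the fixed figure fits in the upper half of $R_n$. There are at most $10N$ other pieces, and each fits with its margin in a $6\times6$ cell. They fit in the lower half with $N=mB\ge n^2/2000$. The constants of Theorem 5.3 for $d=4$ do not depend on $\psi$. ∎

From order 4 on, we can say exactly which Euler predicates have bounded rank.

**Proposition 6.2.** *Fix $k\ge4$, and let $\psi=f(E)$ be an Euler predicate. Then $\operatorname{rank}_k(\psi,n)$ is bounded in $n$ if and only if $f(e)\ne f(e+1)$ for only finitely many $e$.*

*Proof.* If there are finitely many such $e$, use the elements $\lceil E>e\rceil$ for these, together with $\lceil|X|>0\rceil$.

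Conversely, suppose that rank $r$ suffices on every retina, and fix an interval of integers $[e,e+a]$. On a large retina take a non-empty figure $Y$ with $E(Y)=e$, and many further points adjacent neither to $Y$ nor to each other. By Ramsey's theorem there is a set $V$ of $a$ such points for which the signs of all the $q_j(Y\cup S)$, with $S\subset V$, depend only on $|S|$.

As in [2], the average of $q_j(Y\cup S)$ over the sets $S$ of size $l$ is a polynomial of degree at most $k$ in $l$. So each of the $r$ signs changes at most $k$ times as $l$ goes from 0 to $a$. Hence $f$ changes at most $kr$ times on any interval. ∎

## 7. The Remaining Topological Invariants

**Theorem 7.1.** *There is an absolute $C$ such that, if $\psi$ is a topological invariant which is not an Euler predicate, then $\operatorname{rank}_k(\psi,n)\ge2^{-Ck}n^2$ for all $k\ge1$ and all $n\ge n_0(\psi)$.*

We first find a single connection to which $\psi$ is sensitive. We then let the predicate of Theorem 5.1 control that connection.

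A *shape* is a compact plane surface bounded by finitely many disjoint simple closed polygons. Every shape is equivalent to the body of a figure, so $\psi$ is defined on shapes. By the Schoenflies theorem, a shape is determined up to equivalence by the way its components and holes are nested.

**Definition 7.2.** A *switch* consists of a shape $Y$, a point $o\notin Y$, and three polygonal arcs $\zeta,\zeta_0,\zeta_1$ from $o$ to $Y$. The arcs meet each other only at $o$, and meet $Y$ only at their far ends. The *positions* $Y_0,Y_1$ of the switch are thin regular neighborhoods of $Y\cup\zeta\cup\zeta_0$ and $Y\cup\zeta\cup\zeta_1$.

The following lemma is essentially the topological part of the argument of Paterson, Minsky and Papert [2, Chapter 5].

**Lemma 7.3.** *If $\psi(Y_0)=\psi(Y_1)$ for every switch, then $\psi$ is an Euler predicate.*

*Proof.* Let $P$ be a component of a shape, and let $W$ be a component of the complement which borders $P$. The following two moves preserve $E$.

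(i) Make a new empty hole in $P$, and put a new disc in $W$.

(ii) If another component $P'$ borders $W$, and $O\ne W$ is a hole of $P$, transfer $O$ with all its contents from $P$ to $P'$.

They also preserve $\psi$, because each relates the two positions of a switch. For (i), add the disc and lead $\zeta_1$ to it. Lead $\zeta$ and $\zeta_0$ to $P$ so that they enclose a small empty region. For (ii), fill in $O$, and put in $W$ an annulus whose hole has the former contents of $O$. Lead $\zeta$ to the annulus, $\zeta_0$ to $P$, and $\zeta_1$ to $P'$.

Now take any non-empty shape. Whenever a component lying directly in a hole of $P'$ has a hole of its own, transfer that hole to $P'$ by (ii). This lowers the sum of the nesting depths of the holes. Eventually every component which is not outermost is a disc.

Such a disc, lying in a hole of $P$, can be moved outside. Apply (i) to $P$ and the unbounded region, and then apply (i) in reverse to $P$ and the hole containing the disc. In this way all holes become empty. Collect them on one component by (ii), and cancel them against the other components by reversing (i).

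What remains is either a set of discs or one component with empty holes. It is determined by $E$. ∎

A *maze* is a rectangle of lattice nodes, each carrying an arrow which points up, down, left or right. At certain *test nodes*, no two of them adjacent, the arrow depends on one Boolean variable. All other arrows are fixed. We require that no input produce a directed cycle, even of length two, so that every walk along the arrows leaves the rectangle. The simulation of formulas by such grids is a familiar idea; see [17].

**Lemma 7.4.** *Let $g$ be a formula built with $\wedge$ and $\vee$ from $\ell$ occurrences of literals. There is a maze with $2\ell-1$ rows and columns in which no arrow leaves through the left or right side, and in which the walk from the middle node of the left side leaves through the top if $g$ is true and through the bottom otherwise.*

*Proof.* A literal is a single test node. For $g=g_1\wedge g_2$, pad the two smaller mazes to $2\ell-3$ rows, by adding equally many rows of up arrows above and rows of down arrows below. Place the first to the left of the second, with a new column between them. Add a top row and a bottom row.

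The whole new column points down, except that its middle node points right. The top row points right above the first maze and up above the second. The bottom row points down.

A walk which leaves the first maze at the top is led to the entrance of the second. Every other walk leaving either maze goes straight out. So there are no cycles, and the exit is correct. For $g_1\vee g_2$, reflect the arrangement of the new column and the two new rows from top to bottom. ∎

**Lemma 7.5.** *Given $a^2$ formulas of size $\ell$, there is a maze with $a(2\ell+2)$ rows and $2\ell a+1$ columns whose only exits are its two bottom corners. The walk from the top left corner reaches the bottom right exit if some formula is true, and the bottom left exit otherwise.*

*Proof.* Stack $a$ bands. Each band contains $a$ of the mazes of Lemma 7.4 side by side, each preceded by a *feeder* column. There is one row above these mazes, the *upper rail*, and there are two below, the *lower rail* and then the *return rail*. A final column on the far right, which is not part of any rail, points down throughout. The remaining arrows are as follows.

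- The upper rail points right, except that its leftmost node points down.
- Between the upper and lower rails, each feeder points toward its middle node, which points right.
- The lower rail points up in the feeder columns, down under the last maze, and right elsewhere.
- The return rail points left, except that its leftmost node points down.

From the top left corner of a band, the walk enters the first maze. A true formula sends it along the upper rail to the final column. A false formula sends it to the next maze or, after the last one, along the return rail to the next band. Every walk visits bands and mazes in increasing order, and the connecting arrows form no cycle. ∎

*Proof of Theorem 7.1.* Put $d=k+1$ and $B=4^d$.

*Step 1.* The parity of $B$ bits has the usual balanced formula of size $B^2$. So "this group is odd" has a formula of size $\ell=dB^2\le32^d$. Take $m=a^2$ groups, with $a\ge1$, and form the maze of Lemma 7.5.

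Double all coordinates. Let $T(x)$ be the figure consisting of all the nodes and the midpoints of all arrows which join two nodes. Each point depends on at most one variable, because test nodes are not adjacent. The figure lies in a rectangle $Q$ with sides between 5 and $8\ell a$.

The complex of $T(x)$ is a forest of two trees, one containing each bottom corner. The top left corner belongs to the right-hand tree exactly when some group is odd.

*Step 2.* By Lemma 7.3 there is a switch with $\psi(Y_0)\ne\psi(Y_1)$. Draw it on the lattice, with $o$ enlarged to a $5\times5$ square $Q_0$. Let $Z$ be the figure representing $Y$ and the three arcs outside $Q_0$. After a reflection if necessary, we can arrange that exactly three points of $Z$ are adjacent to $Q_0$. The end of $\zeta$ lies directly above the top left corner. The ends of $\zeta_0$ and $\zeta_1$ lie directly below the bottom left and bottom right corners.

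Stretch $Q_0$ to $Q$ by repeating the lattice row and column through its center, throughout the drawing. This does not change the topology of the drawing. The stretched figure $Z'$, together with $Q$, fits in a square of side $8\ell a+n_1$, where $n_1$ depends only on $\psi$.

*Step 3.* Put $X(x)=Z'\cup T(x)$ and $v=\lceil\text{some group is odd}\rceil$. Deleting a point with exactly one neighbor does not change the equivalence class of a figure. Such deletions reduce $T(x)$ to a path in $Q$ joining $\zeta$ to $\zeta_v$, and then remove the loose arc $\zeta_{1-v}$. Any two arcs across a disc with the same ends are isotopic, so the result is equivalent to $Y_v$. Thus

$$\psi(X(x))=\psi(Y_v).$$

A machine of order $k$ for $\psi$ therefore yields, after negation if necessary, a narrow machine computing $v$.

*Step 4.* Choose $n_0\ge2n_1$ so large that $\psi$ is not constant on $R_{n_0}$. For $n\ge n_0$ put $a=\lfloor n/(16\ell)\rfloor$. If $a\ge1$, the construction fits in $R_n$, and Theorem 5.1 gives

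$$\operatorname{rank}_k(\psi,n)\ge2^{-C_2d}\Big(\frac n{32\ell}\Big)^2\ge2^{-Ck}n^2$$

for a large enough absolute $C$. If $a=0$, then $n^2<256\ell^2\le2^{Ck}$, and the bound holds because the rank is at least 1. ∎

Since $\operatorname{rank}_k$ does not increase with $k$, Theorems 6.1 and 7.1 together prove the Main Theorem.

## 8. Figures in Context

For a predicate $\psi$, let $\psi_{\text{in context}}(X)$ assert that $\psi$ holds on some component of $X$.

**Definition 8.1.** A predicate $\psi$ is *$d$-fragile* if some connected figure satisfying $\psi$ can be divided into $d$ non-empty pieces so that $\psi$ fails on every component of every union of fewer than $d$ of them.

**Theorem 8.2.** *If $\psi$ is translation invariant and $d$-fragile, with $d\ge2$, then*

$$\operatorname{rank}_{d-1}(\psi_{\text{in context}},n)=\Theta(n^2),$$

*with constants depending on $\psi$ and $d$.*

*Proof.* Place $\Omega(n^2)$ mutually non-adjacent translates of the divided figure in $R_n$. Assign one row of an array to each translate, and let the $c$-th piece be present when the $c$-th entry is 1. Then $\psi_{\text{in context}}$ holds exactly when some row is full. Apply Corollary 5.2. ∎

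A predicate which is not *divisible*, in the sense of [1, Definition 9.2], is 2-fragile. So every predicate which [1, Theorem 9.3] excludes for uniform machines has linear rank, even without uniformity. The predicate $\lceil X\text{ is a hollow square}\rceil$ is $d$-fragile for every $d$, since a large hollow square can be cut into $d$ arcs. Recognizing it in context therefore needs linear rank at every fixed order.

## 9. Conclusion

A machine can always be given one element for each point of the retina. For non-trivial topological invariants, no choice of linear threshold elements saves more than a constant factor over this. Elements of higher fixed order can save more only for functions of the Euler characteristic, and only from order 4 on. The qualitative theorems of Minsky and Papert and of Abelson are the cases of rank 1 and of order 1.

Two questions remain open here. The factor $2^{-Ck}$ makes the bound trivial once the order exceeds a multiple of $\log|R|$, and we do not know the true dependence on $k$. Also, the Magnitude Theorem is applied to polynomials fixed in advance. We have not proved a linear bound for machines which choose each polynomial after seeing the earlier answers.

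## References

1. H. Abelson, *Computational Geometry of Linear Threshold Functions*, MIT A.I. Memo 376, 1976.
2. M. Minsky and S. Papert, *Perceptrons*, MIT Press, 1969.
3. X. Xie, Slicing the hypercube requires $n^{1-o(1)}$ hyperplanes, arXiv:2612.14138.
4. Y. Wang and Z. Zhang, Hypercube edge slicing: An $n^{1-o(1)}$ lower bound, arXiv:2612.20555.
5. C.-K. Tseng and A. Volberg, Slicing Boolean edges by random hyperplanes and random degree-two hypersurfaces, arXiv:2612.37914.
6. H. D. Gröger and G. Turán, On linear decision trees computing Boolean functions, *Proc. ICALP*, 1991.
7. V. P. Roychowdhury, A. Orlitsky and K.-Y. Siu, Lower bounds on threshold and related circuits via communication complexity, *IEEE Trans. Inform. Theory* 40, 1994.
8. N. Nisan, The communication complexity of threshold gates, in *Combinatorics, Paul Erdős is Eighty*, Vol. 1, 1993.
9. E. Viola, The communication complexity of addition, *Combinatorica* 35, 2015.
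10. T. Radzik, Fractional combinatorial optimization, in *Handbook of Combinatorial Optimization*, Kluwer, 1998.
11. Y. Peres, Noise stability of weighted majority, preprint, 2004.
12. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
13. L. Babai, N. Nisan and M. Szegedy, Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs, *J. Comput. System Sci.* 45, 1992.
14. *Subexponential-Time Agnostic Learning of Halfspace Compositions*, arXiv:2612.42369.
15. A. Rao and A. Yehudayoff, Simplified lower bounds on the multiparty communication complexity of disjointness, *Proc. CCC*, 2015.
16. A. A. Sherstov, Communication lower bounds using directional derivatives, *J. ACM* 61, 2014.
17. E. Allender, D. A. M. Barrington, T. Chakraborty, S. Datta and S. Roy, Planar and grid graph reachability problems, *Theory Comput. Syst.* 45, 2009.
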